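# A Maurey type algorithm for identifying subcohorts with the fewest genes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a dense linear score separates cases from controls with $\ell_1$ margin $\gamma$. We determine how many genes an intersection of $r$ linear tests needs in order to keep a fraction $\delta$ of the cases while multiplying the odds of being a case by $e^\lambda$. Up to universal constants, the worst-case answer is
$$\frac{\lambda}{\gamma}+\frac{\lambda^2}{\gamma^2\,(\lambda+\min\{r,\ln(1/\delta)\})}.$$
In limiting regimes we also find the leading constants. The answer is $\lambda^2/(12\gamma^2r)$ when the number of tests is the bottleneck, and $\lambda^2/(8\gamma^2\ln(1/\delta))$ when sensitivity is. The general upper bound uses a new rounding of a hyperplane to a sparse one, whose advantage is asymptotically optimal uniformly in the margin.

## 1 Introduction

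Separating Red points from Blue points may require many coordinates. Cutting out a small region that is mostly Red may require fewer. Worah [12] starts from this observation and designs $\ell_1$-constrained linear tests that identify subcohorts of patients. That paper expects the number of genes used to be roughly proportional to the $\ell_1$ budget. It also finds empirically that intersecting two tests raises specificity at the cost of sensitivity.

We ask how many genes these two concessions, a smaller subcohort and more tests, can save. Neither helps much alone. With a bounded number of tests, or at a fixed sensitivity, the worst-case number of genes is quadratic in the $\ell_1$ budget. Together they can make it linear, and Theorem 3.1 gives the whole trade-off in between.

### 1.1 Related literature

Maurey's method [8] sparsifies a linear score by sampling its coordinates. Under margin $\gamma$ it gives error $e^{-\lambda}$ with $O(\lambda/\gamma^2)$ coordinates, as in [10]. The quadratic dependence on the $\ell_1$ norm is optimal for preserving expected loss [11]. Grønlund, Larsen and Mathiasen [6] determine the optimal sparsity for preserving all margins of a finite sample. These results require a predictor that performs well on the whole population.

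Rules that may discard most of the population include the boxes of PRIM [5] and postselected decision trees. For Boolean inputs, Ben-David, Göös, Kothari and Watson [2, Facts 1 and 2] bound the likelihood ratio of a conjunction in terms of its width. That argument accounts for our term $\lambda/\gamma$, and our sensitivity lower bound is a standard calculation with biased coins. Alman, Patel and Servedio [1] exploit small multiplicative advantages of random halfspaces, without a sparsity constraint.

To our knowledge, the dependence on the number of tests, the matching construction for real-valued data, and the sharp constants for linear tests are new. The Fourier series behind our rounding is in the spirit of Boas's interpolation formula [3]. We do not use the approximation guarantees stated in [12].

## 2 Overview of our results

*Motivation:* Suppose 10% of the patients are cases and we want a subcohort in which 70% are. The odds must increase by a factor $e^\lambda=21$. Given the number of scores we will compute and the fraction of cases we must retain, we want the smallest gene panel that is guaranteed to work.

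*Contribution:*

- We determine the panel size up to universal constants (Theorem 3.1). Intersecting independently rounded tests attains it. The lower bound holds for every function of $r$ linear scores, so no other way of combining them saves more than a constant factor.
- We obtain the leading constants $1/12$ and $1/8$ in the two limiting regimes (Theorem 3.2). The first is attained by uniformly distributed expression levels, and the second by binary ones.
- We round any hyperplane to an $m$-sparse one whose advantage asymptotically matches the best guarantee of any rule on $m$ genes (Theorem 3.3).

The obstacle to the last result is skewness. The sign of a sum of $m$ sampled genes can have a bias of order $m^{-1/2}$, which exceeds the signal $\gamma\sqrt m$ when $m\ll1/\gamma$. We occasionally give a sampled gene a large weight, chosen so that this bias cancels exactly for every patient on the hyperplane.

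*Organization:* Section 3 states the problem, the algorithm and the theorems. The proofs and a comparison with PRIM follow the references.

## 3 Underlying theoretical problem

A patient is a point $x\in[-1,1]^d$, whose coordinates we call genes. Cases and controls are probability measures $U$ and $V$ on this cube. They are **$\gamma$-separated** if there are $h$ with $\|h\|_1=1$ and $\theta\in[-1,1]$ such that
$$\mu(x):=\langle h,x\rangle-\theta$$
is at least $\gamma$ for $U$-almost every $x$, and at most $-\gamma$ for $V$-almost every $x$.

This is the situation produced by the integer program of [12], for data scaled to the cube. A feasible solution with $\ell_1$ budget $s$ and threshold $\theta_0>0$ separates its selected cases from all controls with $\gamma=\theta_0/(2s)$.

A **test** is an open or closed halfspace, possibly trivial. A **$(k,r)$-subcohort** is an intersection of at most $r$ tests that together involve at most $k$ genes. A set $S$ is **$(\lambda,\delta)$-good** if
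$$U(S)\ge\delta\qquad\text{and}\qquad U(S)\ge e^\lambda V(S).$$
Let $K=K(\gamma,\lambda,r,\delta)$ be the least $k$ such that every $\gamma$-separated pair, in every dimension, has a $(\lambda,\delta)$-good $(k,r)$-subcohort.

A **draw** picks a gene $i$ with probability $|h_i|$ and returns the functions $X=\operatorname{sign}(h_i)x_i$ and $Y=X-\theta$. For a fixed patient, $Y$ has mean $\mu$ and variance $\sigma^2\le1$, and $|Y|\le2$. All draws and auxiliary random variables are independent. Below, $m_0$ is a sufficiently large universal constant.

**Algorithm 1 (Round a test).** *Input:* $h$, $\theta$ and a gene budget $m$.

1. If $m<m_0$, return $\{x:Y>\tau\}$, using one draw and $\tau$ uniform on $[-2,2]$.
2. Set $b=m^{-2/5}$ and $\eta=2b$. For odd $n\ge1$, set
$$\omega_n=\frac{n\pi}{2\eta},\qquad c_n=\frac2\eta\int_0^\eta(y-\sin y)\sin(\omega_ny)\,dy,\qquad M=1+\sum_n|c_n|.$$
3. Sample weights $W_1,\dots,W_m$. Each is $1$ with probability $1/M$, and $\operatorname{sign}(c_n)\omega_n$ with probability $|c_n|/M$.
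4. Sample $N$ with density $2(y-\sin y)/(\pi y^3)$.
5. Make $m$ draws and return $H=\{x:\sum_jW_jY_j+N/b>0\}$.

**Theorem 3.1 (Sparsity).** *Let $0<\gamma\le1/4$, $\lambda\ge1$, $r\ge1$ and $0<\delta\le1/2$. Put $\ell=\min\{r,\ln(1/\delta)\}$. Then, with universal constants,*
$$K=\Theta\!\left(\frac\lambda\gamma+\frac{\lambda^2}{\gamma^2(\lambda+\ell)}\right).$$

The upper bound is constructive. For a finite cohort, a linear program finds $h$, and each run of our random construction succeeds with probability at least $\delta/2$.

**Theorem 3.2 (Leading constants).** *For every $\varepsilon\in(0,1)$ there is $R$ such that the following hold for every $\lambda\ge1$.*

*(a) If $r\ge R\lambda$, $\delta\le\delta_0(\varepsilon,\lambda,r)$ and $\gamma\le\gamma_0(\varepsilon,\lambda,r,\delta)$, then*
$$K=(1\pm\varepsilon)\frac{\lambda^2}{12\,\gamma^2r}.$$

*(b) If $\ln(1/\delta)\ge R\lambda$, $r\ge r_0(\varepsilon,\lambda,\delta)$ and $\gamma\le\gamma_0(\varepsilon,\lambda,\delta)$, then*
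$$K=(1\pm\varepsilon)\frac{\lambda^2}{8\,\gamma^2\ln(1/\delta)}.$$

Let $Z$ denote a standard normal variable, $\Phi$ its distribution function, and $G(z)=2\Phi(z)-1$.

**Theorem 3.3 (Rounding).** *For $m\ge m_0$, let $F(x)=2\Pr[x\in H]-1$, where $H$ is the output of Algorithm 1. Then $F(x)=0$ whenever $\mu(x)=0$, and for every $x\in[-1,1]^d$,*
$$\operatorname{sign}(\mu)\,F(x)\ge(1-Cm^{-1/10})\,G(|\mu|\sqrt m),$$
*where $C$ is universal. Conversely, for all $\gamma\in(0,1)$, $m\ge2$ and $\varepsilon>0$, there is a $\gamma$-separated pair for which every set $S$ depending on $m$ genes satisfies*
$$U(S)-V(S)\le\frac m{m-1}\,G(\gamma\sqrt m)+\varepsilon.$$

## 4 Conclusion and limitations

Up to constants, the number of tests and the logarithm of the inverse sensitivity are interchangeable resources, and only the smaller one counts. In particular, a panel that is linear in the $\ell_1$ budget requires exponentially small sensitivity in the worst case.

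Our results assume bounded expression levels and a hard margin, and particular datasets may need far fewer genes. If only an unknown subset of the cases is separated from the controls, the theorems apply to that subset but do not find it. The leading constants are proved only in the order of limits stated in Theorem 3.2. We have not determined the constant when $r$ and $\ln(1/\delta)$ are comparable, and we report no experiments.

## 5 Proof of Theorem 3.1

### Upper bound

Put $\operatorname{val}(S)=U(S)-e^\lambda V(S)$. Every set of value at least $\delta$ is good. Suppose a random set contains each patient with $\mu\ge\gamma$ with probability at least $p$, and each patient with $\mu\le-\gamma$ with probability at most $q$. Then
$$\mathbb E\operatorname{val}(S)\ge p-e^\lambda q.\tag{1}$$
Since $\operatorname{val}\le1$, the set is good with probability at least $\delta/2$ whenever $p-e^\lambda q\ge3\delta/2$.

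Step 1 of Algorithm 1 has $F=\mu/2$. Together with Theorem 3.3, which is proved independently in Section 7, this gives a universal $c_0\in(0,1]$ such that
$$\operatorname{sign}(\mu)F\ge c_0\min\{1,\gamma\sqrt m\}\qquad\text{for all }m\ge1\text{ and }|\mu|\ge\gamma.$$

If $\ell\le4\lambda/c_0$, use the single test $\{\sum_{j\le k}Y_j>0\}$ with $k=\lceil2(\lambda+3)/\gamma^2\rceil$. Hoeffding's inequality bounds both error probabilities by $e^{-\lambda-3}$, so $p-e^\lambda q>0.9$. This $k$ has the claimed order.

Otherwise set
$$t=\left\lfloor\min\left\{\frac\ell2,\frac{4\lambda}{c_0\gamma}\right\}\right\rfloor,\qquad m=\left\lceil\left(\frac{\lambda}{c_0\gamma t}\right)^2\right\rceil,$$
and intersect $t\le r$ independent outputs of Algorithm 1. Since $t\ge\lambda/c_0$, each has $\operatorname{sign}(\mu)F\ge\lambda/t$. Hence we may take $p=2^{-t}(1+\lambda/t)^t$ and $q=2^{-t}(1-\lambda/t)^t$, which gives
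$$p-e^\lambda q\ge2^{-t}(1+\lambda)-2^{-t}\ge2^{-t}\ge2e^{-2t}\ge2\delta.\tag{2}$$
The number of genes is at most
$$tm\le t+\frac{\lambda^2}{c_0^2\gamma^2t}=O\!\left(\frac\lambda\gamma+\frac{\lambda^2}{\gamma^2\ell}\right).$$

### Lower bound

**Lemma 5.1.** *Let $P,Q$ be laws on $[-1,1]$, where the mean of $P$ exceeds that of $Q$ by more than $2\gamma$. Let $\lambda'<\lambda$ and $0<\delta'<\delta$. For all large $d$ there is a $\gamma$-separated pair whose $(\lambda,\delta)$-good sets are all $(\lambda',\delta')$-good for the product measures $(P^d,Q^d)$.*

*Proof.* Take $h=(1/d,\dots,1/d)$, with $\theta$ midway between the two means. Let $U$ be $P^d$ conditioned on $\mu\ge\gamma$, and let $V$ be $Q^d$ conditioned on $\mu\le-\gamma$. By the law of large numbers, the conditioning changes each measure by $o(1)$ in total variation. A good set therefore has $P^d(S)\ge\delta-o(1)$ and $Q^d(S)\le e^{-\lambda}P^d(S)+o(1)$. ∎

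Intersections of $r$ halfspaces have finite VC dimension. For such sets the lemma remains true with $U,V$ replaced by large finite samples, so our lower bounds on $K$ also hold for finite cohorts.

*The sensitivity bound.* Let $P,Q$ be the laws on $\{\pm1\}$ with means $\pm\rho$, where $\rho>\gamma$. Put $\beta(\rho)=\ln\frac{1+\rho}{1-\rho}$. Since $dQ^k/dP^k=e^{-\beta\sum x_i}$, Jensen's inequality gives
$$\ln\frac{P^k(S)}{Q^k(S)}\le\beta\,\mathbb E_P\Big[\sum x_i\,\Big|\,S\Big].$$
For $a>0$, Jensen's inequality and Hoeffding's lemma give
$$\exp\Big(a\,\mathbb E_P\Big[\sum x_i-\rho k\,\Big|\,S\Big]\Big)\le\frac{e^{a^2k/2}}{P^k(S)}.$$
Optimize $a$, apply Lemma 5.1 with $k=K$, and let $(\rho,\lambda',\delta')\to(\gamma,\lambda,\delta)$. We obtain
$$\lambda\le\beta(\gamma)\min\Big\{K,\ \gamma K+\sqrt{2K\ln(1/\delta)}\Big\}.\tag{3}$$
As $\beta(\gamma)\le3\gamma$, it follows that
$$K\ge\frac\lambda{3\gamma},\qquad K\ge\frac{\lambda^2}{72\gamma^2(\lambda+\ln(1/\delta))}.\tag{4}$$

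*The bound in terms of $r$.* We make the cases slightly less dispersed than the controls. Then the tails of a score no longer favor the cases, while detecting the contraction itself takes many scores.

**Lemma 5.2.** *Let $12\gamma\le c\le1/2$. Let $\xi$ have law $Q$, with density $g(z)=\cos^2(\pi z/2)$ on $[-1,1]$, and let $P$ be the law of $3\gamma+(1-c)\xi$. If membership in a Borel set $S\subseteq\mathbb R^k$ is determined by $r$ linear forms, then*
$$P^k(S)\le\exp(2cr+54k\gamma^2/c)\,Q^k(S).$$

*Proof.* Extend $g$ by zero. Let $E$ be the common kernel of the forms, and put
$$f(x)=\int_E\prod_ig(x_i+z_i)\,dz.$$
Marginals of log-concave functions are log-concave [9]. So $f$ is even and log-concave, and hence maximal at $0$. Its restriction to $E^\perp$ is the density of the projection of $Q^k$.

We claim that
$$f(s\mathbf 1)\ge\cos^k(\pi s)\,f(0)\qquad(0\le s\le1/4).\tag{5}$$
Pairing $z$ with $-z$ and using the AM–GM inequality gives $f(s\mathbf 1)\ge\int_E\prod_i\tilde g(z_i)\,dz$, where
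$$\tilde g(z)=\sqrt{g(z+s)g(z-s)}=\big(g(z)-\sin^2(\pi s/2)\big)_+.$$
This function is also even and log-concave. Starting from the integral for $f(0)$, replace $g$ by $\tilde g$ one factor at a time.

If $z_i$ vanishes identically on $E$, the $i$th replacement multiplies the integral by $\tilde g(0)\ge\cos\pi s$. Otherwise, integrate the other factors over the slices of $E$ on which $z_i$ is constant. The integral becomes $\int_{-1}^1gw$, with $w$ even and log-concave. Both $g$ and $w$ are nonincreasing in $|z_i|$, so Chebyshev's association inequality gives $\int_{-1}^1gw\ge\frac12\int_{-1}^1w$. Therefore
$$\int\tilde gw\ge\big(1-2\sin^2(\pi s/2)\big)\int gw=\cos(\pi s)\int gw.$$
This proves (5).

Now take $s=3\gamma/c\le1/4$. Log-concavity, (5) and $f(y)\le f(0)$ give
$$f\big(3\gamma\mathbf 1+(1-c)y\big)\ge f(y)^{1-c}f(s\mathbf 1)^c\ge f(y)\cos^{ck}(\pi s).$$
Integrate over those $y\in E^\perp$ for which $3\gamma\mathbf 1+(1-c)y\in S$. Since $\dim E^\perp\le r$, we get
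$$Q^k(S)\ge(1-c)^r\cos^{ck}(\pi s)\,P^k(S).$$
Finally, $-\ln(1-c)\le2c$ and $-\ln\cos\pi s\le6s^2$ in our ranges. ∎

Set $c=\lambda/(4(\lambda+r))$, so that $2cr\le\lambda/2$. If $c\ge12\gamma$, Lemmas 5.1 and 5.2 give $K\ge\lambda c/(108\gamma^2)$. If $c<12\gamma$, the same inequality follows from $K\ge\lambda/(3\gamma)$. Thus
$$K\ge\frac{\lambda^2}{432\gamma^2(\lambda+r)}.$$
Together with (4), this proves Theorem 3.1. ∎

## 6 Proof of Theorem 3.2

Fix $\kappa>0$ sufficiently small in terms of $\varepsilon$, and then take $R$ sufficiently large.

For the upper bounds, a **block score** of $m$ draws is $m^{-1/2}\sum_{j\le m}Y_j+\sqrt\kappa Z$. For each outcome of the randomness, it is an affine function of $x$. Write
$$u=\sigma^2+\kappa\in I:=[\kappa,1+\kappa].$$
The added noise smooths every indicator into a function with uniformly bounded third derivatives. By Lindeberg's replacement argument, any fixed number of block scores is therefore within $o(1)$ in total variation of independent $\mathcal N(\mu\sqrt m,u)$ variables as $m\to\infty$, uniformly over patients.

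In both constructions we choose a number $z_0$ independent of $\gamma$, and take $k$ to be $z_0^2/\gamma^2$ rounded up so that the draws divide into equal blocks. With $z=\mu\sqrt k$, cases have $z\ge z_0$ and controls have $z\le-z_0$.

### Part (a), upper bound

We use two kinds of boxes in score space. The first suits patients whose variance is below $1/3$, and the second those above. We mix them so that the variance alone has almost no effect on membership. Put
$$n=r-2,\qquad\Lambda=1+2\kappa,\qquad a=\sqrt{\frac3{1+3\kappa}}-\kappa,\qquad z_0=\frac{(1+\kappa)\lambda}{2a\sqrt n}.$$
For $w\in J:=[\kappa/2,1+3\kappa/2]$, let $\alpha_1(w)=\sqrt w$ and $\alpha_2(w)=w\sqrt{2/(\Lambda-w)}$. Let $\zeta>0$ be small.

- A box of **type 1** requires each of $n$ block scores, of $k/n$ draws each, to lie within $\zeta/2$ of $\alpha_1(w)$.
- A box of **type 2** requires one block score of $k$ draws to lie within $\zeta/2$ of $\alpha_2(w)\sqrt n$. It also requires $n$ further draws to satisfy $X^2\le1+\kappa+\theta^2-3\tau$, each with its own $\tau$ uniform on $[0,1]$.

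Each of the last conditions restricts $X$ to an interval, and holds with probability $(\Lambda-u-2\theta\mu-\mu^2)/3$.

Divide the two membership probabilities by $C_1=(\zeta/\sqrt{2\pi})^n$ and $C_2=3^{-n}\zeta/\sqrt{2\pi}$, respectively. Up to an additive error that vanishes as $\gamma\to0$ and then $\zeta\to0$, the results are
$$u^{-(i-1)/2}\exp\Big(n\Psi_i(u,w)+\frac{z\sqrt n\,\alpha_i(w)}u-\frac{z^2}{2u}\Big),\qquad i=1,2,$$
where
$$\Psi_1=-\frac{\ln u}2-\frac{\alpha_1(w)^2}{2u},\qquad\Psi_2=\ln(\Lambda-u)-\frac{\alpha_2(w)^2}{2u}.$$
The error is uniform in $w$ and the patient. For type 2 this holds because $2\theta\mu+\mu^2\to0$ for bounded $z$, while the Gaussian factor vanishes as $|z|\to\infty$.

For both types, $\partial_u\Psi_i=(\alpha_i(w)^2-\alpha_i(u)^2)/(2u^2)$, and $\alpha_i^2$ has positive derivative on $J$. Thus $D_i(u,w):=\Psi_i(w,w)-\Psi_i(u,w)$ satisfies
$$D_i\ge c_\kappa(u-w)^2,\qquad D_i=\tfrac12\Gamma_i(w)(u-w)^2+O_\kappa(|u-w|^3),$$
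with $c_\kappa>0$ and $\Gamma_i$ continuous and positive.

Choose continuous $\chi_1,\chi_2\ge0$ with sum $1$, such that $\chi_1=0$ for $w\ge1/3+\kappa$ and $\chi_2=0$ for $w\le1/3$. Direct substitution gives
$$\alpha_i(w)/w\ge\sqrt{3/(1+3\kappa)}\qquad\text{whenever }\chi_i(w)>0.\tag{6}$$
Sample $(i,w)$ with density proportional to
$$C_i^{-1}\chi_i(w)\,w^{(i-1)/2}\sqrt{n\Gamma_i(w)/2\pi}\;e^{-n\Psi_i(w,w)}.$$
Up to the same kind of error, the membership probability is now a positive constant $C_*$, independent of $\gamma$, times
$$A(z,u)=\int\exp\Big(\frac{z\sqrt n\,\alpha_i(w)}u-\frac{z^2}{2u}\Big)\,d\nu_u(i,w).$$
Here $\nu_u$ is the measure on $\{1,2\}\times J$ with density
$$\chi_i(w)\,(w/u)^{(i-1)/2}\sqrt{n\Gamma_i(w)/2\pi}\;e^{-nD_i(u,w)}.$$

Since $I$ lies in the interior of $J$, Laplace's method shows that the total mass of $\nu_u$ tends to $1$ as $n\to\infty$, uniformly in $u\in I$. By (6), the inequality $\alpha_i(w)/u<a$ forces $w$ to be bounded away from $u$. This event therefore has mass $e^{-\Omega_\kappa(n)}$.

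Let $L=\kappa\sqrt n$. The function $az\sqrt n-z^2/(2\kappa)$ increases on $[0,L]$. Also $n\ge(R-2)\lambda$ and $z_0^2=O(\lambda/R)$. For large $R$ we conclude that
$$A\ge e^{\lambda/2+\kappa\lambda/4}\quad(z_0\le z\le L),\qquad A\le e^{-\lambda/2-\kappa\lambda/4}\quad(z\le-z_0).$$

To cover $z>L$, add the test $\{\sum_{j\le k}Y_j\ge L\sqrt k/2\}$ to the mixture with weight $2e^\lambda C_*$, and renormalize. By Hoeffding's inequality, this test accepts a patient with $z>L$ with probability at least $1/2$, and a control with probability at most $e^{-\kappa^2n/8}$.

Fix $\zeta$ small enough. For all small $\gamma$, (1) now applies with
$$p=C'e^{\lambda/2+\kappa\lambda/8},\qquad q=C'e^{-\lambda/2},$$
where $C'>0$ is independent of $\gamma$. Hence some box or test has value at least $\delta_1:=p-e^\lambda q>0$.

It remains to respect the bound on the number of tests. A box involves $j\le n+1$ scores, which we rescale to range over $[0,1]$. Partition it according to the order of these scores, breaking ties by index. Each of the $j!$ pieces is an intersection of $j+1\le r$ tests. Value is additive, so some piece has value at least $\delta_0:=\delta_1/r!$. It uses at most $k+n\le(1+\varepsilon)\lambda^2/(12\gamma^2r)$ genes.

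### Part (a), lower bound

Fix $\lambda,r,\delta$. Suppose that along a sequence $\gamma\to0$,
$$K\le k:=\left\lfloor\frac{(1-\varepsilon)\lambda^2}{12\gamma^2r}\right\rfloor.$$
Put $c=\lambda/(2r)$ and $\Delta=2\gamma+\gamma^2$. Then $\Delta\sqrt k\to D$, where $D^2=(1-\varepsilon)\lambda^2/(3r)$. Let $\xi$ have the uniform law $Q$ on $[-1,1]$, and let $P$ be the law of $\Delta+(1-c)\xi$. Lemma 5.1 gives sets $S_k\subseteq\mathbb R^k$, each determined by $r$ linear forms, with
$$P^k(S_k)\ge\delta/2,\qquad P^k(S_k)\ge e^{(1-\varepsilon/8)\lambda}Q^k(S_k).\tag{7}$$

Choose orthonormal forms $T_0,\dots,T_r$ that determine $S_k$, with $T_0=\sum x_i/\sqrt k$. Under $Q^k$, their joint law is even and log-concave, with covariance one third of the identity. In a fixed dimension, such densities are uniformly bounded [7]. A subsequence therefore converges weakly to a law with a density. When log-concave densities converge weakly to a density, the limit is log-concave and the convergence holds in total variation [4, Proposition 2].

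We claim that in the limit $T_0$ is $\mathcal N(0,1/3)$ and independent of the other coordinates. The characteristic function at $(t,v)\in\mathbb R\times\mathbb R^r$ is
$$\prod_i\operatorname{sinc}(t/\sqrt k+b_i),\qquad\text{where }\sum b_i=0,\quad\sum b_i^2=|v|^2.$$
Fix a small $\eta>0$. At most $|v|^2/\eta^2$ indices have $|b_i|>\eta$, and deleting $t/\sqrt k$ from these factors changes the product by $o(1)$. Over the remaining indices,
$$\sum(t/\sqrt k+b_i)^2=t^2+\sum b_i^2+o(1).$$
Since $\ln\operatorname{sinc}y=-y^2/6+O(y^4)$, the full product equals $e^{-t^2/6}\prod_i\operatorname{sinc}b_i+O_{t,v}(\eta^2)+o(1)$. Letting $\eta\to0$ proves the claim.

Under $P^k$, the limiting law is obtained by scaling all coordinates by $1-c$ and adding $D$ to the first. An even log-concave density is nonincreasing along rays, so the last $r$ coordinates contribute a likelihood ratio of at most $(1-c)^{-r}$. The first contributes a ratio of two Gaussian densities, whose maximum is
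$$(1-c)^{-1}\exp\Big(\frac{3D^2}{2c(2-c)}\Big).$$
Convergence in total variation and (7) now imply
$$(1-\varepsilon/8)\lambda\le(r+1)\ln\frac1{1-c}+\frac{3D^2}{2c(2-c)}=\big(1+O(1/R)\big)(1-\varepsilon/2)\lambda.$$
This is false for large $R$.

### Part (b)

Write $\ell=\ln(1/\delta)$. If $\gamma^2K\le(1-\varepsilon)\lambda^2/(8\ell)$, then (3) and $\beta(\gamma)=(2+o(1))\gamma$ give
$$\lambda\le(1+o(1))\Big(\frac1{4R}+\sqrt{1-\varepsilon}\Big)\lambda.$$
This is false for large $R$ and small $\gamma$, which proves the lower bound.

For the upper bound we use a polyhedral version of Student's $t$-test. Put
$$t=(1-\kappa)\sqrt{2\ell},\qquad s_0=\frac{(1+\kappa)\lambda}{2t},\qquad z_0=s_0\sqrt{1+\kappa}.$$
Divide the $k$ draws into $n+1$ block scores. Rotate these to coordinates $y_0,\dots,y_n$, with $y_0$ their normalized sum. Consider the cone
$$y_0\ge t\sqrt{\pi/2}\;\frac{|y_1|+\dots+|y_n|}n,$$
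which is an intersection of $2^n$ tests.

In the Gaussian approximation, $y$ has mean $(z,0,\dots,0)$ and independent coordinates of variance $u$. The cone then has probability $\pi_n(z/\sqrt u)$ for an increasing function $\pi_n$. So (1) applies with $p=\pi_n(s_0)-o(1)$ and $q=\pi_n(-s_0)+o(1)$ as $\gamma\to0$.

By the law of large numbers, $\pi_n(s)\to\Phi(s-t)$ as $n\to\infty$. Comparing densities on $[t,\infty)$ gives $\Phi(s_0-t)\ge e^{2s_0t}\Phi(-s_0-t)$. Consequently, for large $R$,
$$\Phi(s_0-t)-e^\lambda\Phi(-s_0-t)\ge(1-e^{-\kappa})\Phi(-t)>2e^{-\ell}=2\delta.$$
Take $n$ large, set $r_0=2^n$, and then take $\gamma$ small. We obtain a good subcohort on $k\le(1+\varepsilon)\lambda^2/(8\gamma^2\ell)$ genes. ∎

## 7 Proof of Theorem 3.3

**The weights.** Since $\cos(\omega_n\eta)=0$, two integrations by parts give
$$|c_n|\le\frac2\eta\cdot\frac{2(1-\cos\eta)}{\omega_n^2}\le\frac{8\eta^3}{\pi^2n^2}.$$
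Hence $M\le1+\eta^3$ and $\mathbb E|W|^{1/2}<\infty$. The functions $\sin(\omega_ny)$, for odd $n$, form a complete orthogonal system on $[0,\eta]$. Thus the uniformly convergent series $\sum c_n\sin(\omega_ny)$ equals $y-\sin y$ on $[-\eta,\eta]$. This yields the identity
$$\mathbb E\sin(Wy)=y/M\qquad(|y|\le\eta).\tag{8}$$

**The threshold.** The density of $N$ equals $\frac1\pi\int_0^1(1-t)^2\cos(ty)\,dt$, so its characteristic function is $(1-|t|)_+^2$. For $y>0$, the derivative of this density has the sign of $3\sin y-y(2+\cos y)$. This is nonpositive, because $y-3\sin y/(2+\cos y)$ vanishes at $0$ and has derivative $(1-\cos y)^2/(2+\cos y)^2$. So $N$ is symmetric and unimodal.

Put
$$\varphi(y)=\mathbb E\operatorname{sign}(y+N/b)=\frac2\pi\int_0^b(1-t/b)^2\,\frac{\sin ty}t\,dt.$$
Then $|\varphi'''|\le b^3$ and $F=\mathbb E\varphi(\sum W_jY_j)$.

For $0\le t\le b$ we have $|tY|\le\eta$. By (8), $M\,\mathbb Ee^{itWY}=a(t)+it\mu$, where $a(t)$ is real and
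$$1-\tfrac12t^2(1+\mu^2)-\eta^3\le a(t)\le1+\eta^3.$$
Fubini's theorem applies because $|\sin ty|\le|ty|^{1/2}$. It gives
$$F=\frac{2}{\pi M^m}\int_0^b(1-t/b)^2\operatorname{Im}\big[(a(t)+it\mu)^m\big]\frac{dt}t.\tag{9}$$
In particular, $F=0$ when $\mu=0$. By symmetry, assume $\mu>0$. Put $z=\mu\sqrt m$ and $B=b\sqrt m=m^{1/10}$, so that $m\eta^3=8B^{-2}$.

**Case $z\le1/B$.** Substitute $t=s/\sqrt m$, where $0\le s\le B$. Then $sz\le s/B\le1$ and $a(t)=1+O(m^{-4/5})$.

The number $M^{-m}(a(t)+it\mu)^m$ has modulus at least $\exp(-s^2/2-O(B^{-2}))$. Its argument is
$$m\arctan\frac{sz}{m\,a(t)}=\big(1+O(m^{-4/5})\big)sz.$$
Using $\sin(sz)\ge sz(1-s/B)$ in (9), we obtain
$$F\ge\big(1-O(B^{-2})\big)\frac{2z}\pi\int_0^B(1-s/B)^3e^{-s^2/2}\,ds\ge\big(1-O(1/B)\big)\,z\sqrt{2/\pi}.$$
This suffices, since $G(z)\le z\sqrt{2/\pi}$.

**Case $z>1/B$.** All the weights equal $1$ except with probability $O(B^{-2})$. Lindeberg's replacement of the $Y_j$ by Gaussians costs $O(mb^3)=O(B^{-2})$. Hence
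$$F=\Pr\big[|\sigma Z+N/B|<z\big]+O(B^{-2}).$$
Because $N$ is symmetric and unimodal, $\Pr[|y+N/B|<z]$ is nonincreasing in $|y|$. The main term is therefore smallest at $\sigma=1$.

Pairing opposite points of $[-z,z]$ shows that $\Pr[|Z+y|<z]\ge e^{-y^2/2}G(z)$. So the main term is at least
$$G(z)\,\mathbb Ee^{-N^2/(2B^2)}=G(z)\,\mathbb E(1-|Z|/B)_+^2\ge(1-2/B)\,G(z).$$
Finally, $G(z)\ge1/(2B)$, so the additive error is $O(G(z)/B)$. This proves the rounding guarantee.

**The converse.** Let $n=\lfloor m/2\rfloor$, so that $m\le2n+1$. Majority is the optimal test between $2n+1$ independent signs of mean $\rho$ and of mean $-\rho$. Differentiating its expectation with respect to the mean shows that the total variation distance is
$$(2n+1)\binom{2n}n4^{-n}\int_0^\rho(1-y^2)^n\,dy\le\frac{2n+1}{\sqrt{\pi n}}\int_0^\rho e^{-ny^2}\,dy=\frac{2n+1}{2n}\,G(\rho\sqrt{2n}).$$
This is at most $\frac m{m-1}G(\rho\sqrt m)$. Take $\rho$ slightly larger than $\gamma$, and use the conditioned measures from the proof of Lemma 5.1 with $d$ large. ∎

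## 8 Comparison with PRIM

PRIM outputs axis-parallel boxes. We compare these with **checklists**, which accept a patient when at least $j$ of $k$ single-gene threshold conditions hold.

**Corollary 8.1.** *In the parameter range of Theorem 3.1, the following hold with universal constants $c,C>0$.*

*(a) If every $\gamma$-separated pair has a good axis-parallel box, on any number of genes, then $\ln(1/\delta)\ge c\lambda/\gamma$. If $\ln(1/\delta)\ge C\lambda/\gamma$, then boxes on $O(\lambda/\gamma)$ genes suffice.*

*(b) The worst-case number of genes needed by a good checklist is*
$$\Theta\!\left(\frac\lambda\gamma+\frac{\lambda^2}{\gamma^2(\lambda+\ln(1/\delta))}\right).$$

*Proof.* (a) Apply Lemma 5.1 to signs with means $\pm2\gamma$, taking $\lambda'=\lambda/2$ and $\delta'=\delta^2$. A box that meets $\{\pm1\}^d$ fixes some number $j$ of its coordinates. Its $P^d$-measure is at most $(3/4)^j$, and its likelihood ratio is at most $e^{\beta(2\gamma)j}\le e^{5\gamma j}$. This proves the first claim. For the second, apply (2) to $t=\lceil2\lambda/\gamma\rceil$ single-gene tests from Step 1 of Algorithm 1.

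(b) The lower bounds (4) hold for all sets depending on the chosen genes. For the upper bound, replace each draw $X$ by $\operatorname{sign}(X-\tau)$, with $\tau$ uniform on $[-1,1]$. This preserves its mean. The analysis in Sections 5 and 7 used only that the draws are independent and identically distributed in $[-1,1]$ with mean $\theta+\mu$.

With $r$ unrestricted, that analysis gives a randomized rule on the stated number of signs with $p-e^\lambda q\ge\delta$ at the means $\theta\pm\gamma$. By the Neyman–Pearson lemma, a threshold on the number of positive signs does at least as well. Its acceptance probability is monotone in the mean, so (1) yields a good checklist. ∎

Part (a) is a worst-case counterpart to the advantage of linear tests over PRIM observed in [12]. Part (b) shows that at very low sensitivity, a single count of dichotomized genes needs only $\Theta(\lambda/\gamma)$ genes, whereas a single linear test on the raw values still needs $\Theta(\lambda/\gamma^2)$.
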